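# Lagrange Multipliers at Degenerate Points of the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange multiplier theorem of Lanzetti, Bolognani, and Dörfler treats one continuously differentiable constraint with nonzero Wasserstein gradient. We prove a multiplier rule for finitely many constraints whose gradients may vanish or be dependent, and are not all assumed to exist. For constraints built from expected values, transport discrepancies, and Kullback–Leibler divergences, Slater's condition yields multipliers for every objective that is Wasserstein differentiable at the minimizer. No geodesic convexity is required. At absolutely continuous minimizers, expected-value constraints need no qualification at all. Transport terms with a positive multiplier are automatically differentiable, and the rule extends to nonsmooth objectives. Counterexamples show that the qualification condition and the exponents involved are sharp.

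## 1. Introduction

Robust optimization and statistical inference lead to problems of the form
$$
\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\{K_0(\mu):\ K_i(\mu)\le0\ (i\in I),\ \ K_i(\mu)=0\ (i\in E)\},\tag{1.1}
$$
where $I$ and $E$ partition $\{1,\dots,m\}$. One expects that, at a local minimizer, the Wasserstein gradient of the objective is a combination of those of the constraints. The usual proofs require the constraint gradients to be nondegenerate, and this fails already for simple, strictly feasible problems.

**Example 1.1 (moment constraints).** Let $k:\mathbb R\to[-1,\infty)$ be smooth, with $k(x)=x^2$ for $|x|\le2$ and $k(x)=-1$ for $|x|\ge3$. The constraint $\int k\,d\mu\le0$ is active at $\delta_0$, and its Wasserstein gradient vanishes there. The Euclidean problem $\min\{x:k(x)\le0\}$ has a local minimizer at $0$ without a Lagrange multiplier. We will see that the Wasserstein problem has multipliers for every differentiable objective.

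**Example 1.2 (several ambiguity sets).** Two data sources with empirical measures $\nu_1,\nu_2$ suggest an intersection of two Wasserstein balls as ambiguity set. Wasserstein balls are not geodesically convex. Two of them can have opposite gradients at a common boundary point even though their interiors intersect; see Example 4.2.

Lanzetti, Bolognani, and Dörfler [12, Theorems 3.8 and 3.9] proved the multiplier rule for a differentiable objective and one continuously differentiable constraint with nonzero gradient. Lanzetti, Terpin, and Dörfler [13] allow nonsmooth objectives and general feasible sets $\mathcal C$, including a Wasserstein ball. Under a qualification condition they obtain $0\in\partial K_0(\mu^*)+N_{\mathcal C}(\mu^*)$. This becomes a multiplier rule once the normal cone is expressed through the constraints. In Example 1.1, however, every variation at $\delta_0$ is a limit of regular normals (Remark 3.4). Urrea and Treumún [18] prove a maximum principle with Clarke subgradients for Lipschitz data, in which the multiplier of the objective may vanish. In [6], the Hilbert space multiplier rule is used to treat infinite-dimensional equality constraints.

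A second approach regards probability measures as a convex set and varies them by mixtures $(1-s)\mu^*+s\sigma$; see [15, 16]. Slater's condition is natural there, but the objective must have a finite derivative along mixtures. Wasserstein differentiability does not provide one. For instance, $W_2(\cdot,\delta_0)^{3/2}$ is Wasserstein differentiable at $\delta_0$ and grows like $s^{3/4}$ along mixtures.

We use both kinds of variation, at different scales. A displacement of size $t$ that satisfies the linearized constraints violates the true ones by $O(t^2)$. We remove the violation by relocating a mass of order $t^2$. This correction has Wasserstein size $O(t)$, the same order as the displacement. It nevertheless changes a differentiable objective by only $o(t)$, because it involves so little mass.

**Contributions.** Theorem 3.1 is a multiplier rule in which, for smooth constraint data, the multiplier of the objective can vanish only if $\mu^*$ *globally* minimizes a combination of the constraints, with their smooth parts linearized along mixtures. Hence Slater's condition replaces the nonvanishing gradient of [12] (Corollary 3.3). Theorem 3.5 removes every qualification on moment constraints at absolutely continuous minimizers. Theorem 3.6 gives multipliers for nonsmooth objectives in terms of the subgradients of [13]. All results concern necessary conditions; we do not strengthen the sufficient conditions of [12].

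Several ingredients are classical. Replacing the implicit function theorem by Brouwer's theorem is due to Halkin [9]. Weakly convergent feasible directions appear in [7]. Second-order information is used to exclude abnormal multipliers in [5], for twice differentiable objectives. We also use the variation of the entropy from [10] and a penalization in the manner of [14]. What is new, to our knowledge, is the two-scale correction and the resulting rules at degenerate points.

**Organization.** Section 2 introduces the functionals and the variations. Section 3 states the optimality conditions, Section 4 applies them to Wasserstein balls, and Section 5 discusses sharpness. The proofs are collected in the appendix.

**Notation.** We write $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ and $W_p$ for the Wasserstein distance of order $p$. Neighborhoods and local minimizers refer to $W_2$. The law of a random vector $Z$ is $[Z]$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2$. Convexity of sets and functionals always refers to mixtures. A *polytope* is the convex hull of finitely many elements of $\mathcal P_2$.

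## 2. Displacements and Mixtures in the Wasserstein Space

### 2.1. Differential Calculus

A functional $F$ is *differentiable* at $\mu$ if there is $\nabla F(\mu)\in L^2(\mu;\mathbb R^d)$ such that
$$
F([Z])=F(\mu)+\langle\nabla F(\mu)(X),Z-X\rangle+o(\|Z-X\|),\tag{2.1}
$$
uniformly over all pairs $(X,Z)$ with $[X]=\mu$. This is equivalent to Wasserstein differentiability as defined in [12], where only optimal couplings are tested, and $\nabla F(\mu)$ is the Wasserstein gradient in the tangent space; see [12, Propositions 2.11 and 2.12] and [8].

**Definition 2.1 (smooth functionals).** A functional $F$ is *smooth at* $\mu^*$ if the following hold.

(i) It is differentiable near $\mu^*$, and for some $L$ we have $\|\nabla F([Z])(Z)-\nabla F([Z'])(Z')\|\le L\|Z-Z'\|$ whenever $[Z]$ and $[Z']$ are near $\mu^*$.

(ii) There is $f\in C^1(\mathbb R^d)$ with Lipschitz gradient such that $\nabla f=\nabla F(\mu^*)$ holds $\mu^*$-a.e. and, uniformly for $\sigma$ in each polytope,
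$$
F((1-s)\mu^*+s\sigma)=F(\mu^*)+s\int f\,d(\sigma-\mu^*)+o(s).
$$

We call $f$ the *first variation* of $F$. The expected values and interaction functionals of [12], whose integrands have bounded Hessians, are smooth everywhere. So are $C^2$ functions of finitely many of them.

### 2.2. The Class of Problems

Let $W_c(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma$, where $\Gamma(\mu,\nu)$ is the set of couplings. The following is assumed throughout.

**Assumption 2.2.** For $i=0,\dots,m$,
$$
K_i(\mu)=F_i(\mu)+\sum_{k=1}^n\alpha_{ik}W_{c_k}(\mu,\nu_k)+\beta_i\,\mathrm{KL}(\mu\,|\,e^{-U_i}dx),
$$
where terms with a zero coefficient are omitted and:

(i) $\alpha_{ik},\beta_i\ge0$, and these coefficients vanish for $i\in E$;

(ii) $\nu_k\in\mathcal P_2$, the functions $c_k$ and $\nabla_xc_k$ are continuous, $0\le c_k\le C(1+|x|^2+|y|^2)$, and $\nabla_xc_k$ is Lipschitz in $x$ uniformly in $y$;

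(iii) $U_i\in C^2(\mathbb R^d)$ and $\int e^{-U_i}dx=1$;

(iv) $\mu^*$ is feasible for (1.1) and $K_0(\mu^*)<\infty$;

(v) $F_i:\mathcal P_2\to\mathbb R$ is differentiable at $\mu^*$, and is continuous near $\mu^*$ if $i\in E$.

No twist condition is imposed on $c_k$, no convexity on $U_i$, and no regularity on $\nu_k$. Condition (ii) implies $|\nabla_xc_k|^2\le Cc_k$, so $\nabla_xc_k$ has at most linear growth.

Let $\mathcal D$ be the convex set on which all $K_i$ are finite. If $F_i$ is smooth at $\mu^*$ with first variation $f_i$, we denote by $\bar K_i$ the functional obtained from $K_i$ by replacing $F_i(\mu)$ with
$$
F_i(\mu^*)+\int f_i\,d(\mu-\mu^*).
$$
Thus $\bar K_i$ is convex, it is affine for $i\in E$, and $\bar K_i=K_i$ when $F_i$ is an expected value.

### 2.3. A Two-scale Expansion

For each $k$, fix an optimal plan $\gamma_k$ for $W_{c_k}(\mu^*,\nu_k)$, subject to one rule:

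> If there is an optimal plan under which $\nabla_xc_k(x,y)$ is not a.e. a function of $x$, then $\gamma_k$ is such a plan.

Equip $\Omega=\mathbb R^d\times[0,1]^{n+1}$ with the product of $\mu^*$ and Lebesgue measure. Write its points as $(x,u)$ with $u=(u_0,\dots,u_n)$, and let $H=L^2(\Omega;\mathbb R^d)$ and $X(x,u)=x$. Choose $Y_k$, depending only on $(x,u_k)$, with $[X,Y_k]=\gamma_k$. The $Y_k$ are then conditionally independent given $X$, and the coordinate $u_0$ is unused. Set
$$
\xi_i=\nabla F_i(\mu^*)(X)+\sum_k\alpha_{ik}\nabla_xc_k(X,Y_k)\in H.
$$
Let $\mathcal V$ be the span of the functions $\mathbf 1_O(u)v(x)$, with $O$ Borel and $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. It is dense in $H$. On $\mathcal V$, and on all of $H$ if $\beta_i=0$, define
$$
\ell_i(V)=\langle\xi_i,V\rangle+\beta_i\,\mathbb E[\nabla U_i(X)\cdot V-\operatorname{div}_xV].
$$
For $\tau=s\sigma$ with $s\ge0$ and $\sigma\in\mathcal D$, we write $|\tau|=s$. Our variations are
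$$
\mu[V,\tau]=(1-|\tau|)\,[X+V]+\tau,\qquad|\tau|\le1.
$$
For smooth $F_i$ we put $a_i(s\sigma)=s(\bar K_i(\sigma)-K_i(\mu^*))$. This function is sublinear on the cone generated by $\mathcal D$, and additive if $i\in E$.

A *velocity space* $\mathcal W$ is a finite-dimensional subspace of $\mathcal V$, with any norm. If all $\beta_i$ vanish, we also allow $\mathcal W=H$.

**Proposition 2.3 (two-scale expansion).** *Let $\mathcal W$ be a velocity space and $\Pi\subset\mathcal D$ a polytope. Let $V\in\mathcal W$ and $\tau\in\operatorname{cone}\Pi$ tend to zero. Then $\mu[V,\tau]\to\mu^*$, and*
$$
K_i(\mu[V,\tau])-K_i(\mu^*)-\ell_i(V)\le o\big(\|V\|_{\mathcal W}+|\tau|^{1/2}\big).\tag{2.2}
$$
*If $F_i$ is smooth at $\mu^*$, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for small $(V,\tau)$,*
$$
K_i(\mu[V,\tau])-K_i(\mu^*)-\ell_i(V)-a_i(\tau)\le\varepsilon|\tau|+C_\varepsilon\|V\|_{\mathcal W}^2.\tag{2.3}
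$$
*For $i\in E$, the same bounds hold for the absolute values of the left-hand sides.*

## 3. Optimality Conditions

Let $A=\{0\}\cup E\cup\{i\in I:K_i(\mu^*)=0\}$. A *multiplier* is a vector $\lambda=(\lambda_0,\dots,\lambda_m)$ with $\lambda_i\ge0$ for $i\notin E$ and $\lambda_i=0$ for $i\notin A$. Complementary slackness is thus part of the definition.

### 3.1. The Multiplier Rule

**Theorem 3.1 (first-order necessary conditions).** *Let $\mu^*$ be a local minimizer of (1.1), and let $R\subset\{0,\dots,m\}$ be any set of indices for which $F_i$ is smooth at $\mu^*$. Then there is a nonzero multiplier $\lambda$ with the following properties, where $\theta_k=\sum_i\lambda_i\alpha_{ik}$ and $\beta=\sum_i\lambda_i\beta_i$.*

*(i) If $\theta_k>0$, then $W_{c_k}(\cdot,\nu_k)$ is differentiable at $\mu^*$, and its gradient $g_k$ satisfies $g_k(x)=\nabla_xc_k(x,y)$ a.e. under every optimal plan. If $\beta>0$, then $\mu^*$ has a density $\rho\in W^{1,1}_{\rm loc}(\mathbb R^d)$.*

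*(ii) Omitting terms with a zero coefficient,*
$$
\sum_i\lambda_i\big(\nabla F_i(\mu^*)+\beta_i\nabla U_i\big)+\sum_k\theta_kg_k+\beta\frac{\nabla\rho}{\rho}=0\qquad\mu^*\text{-a.e.}
$$

*(iii) If $\lambda_i=0$ for all $i\notin R$, then $\mu^*$ is a global minimizer of $\sum_{i\in R}\lambda_i\bar K_i$ over $\mathcal D$.*

We say that *the KKT conditions hold* if (i) and (ii) hold for a multiplier with $\lambda_0=1$. In the absence of entropy terms, this implies that every $K_i$ with $\lambda_i\ne0$ is differentiable at $\mu^*$ and
$$
\nabla K_0(\mu^*)+\sum_{i\ge1}\lambda_i\nabla K_i(\mu^*)=0 .
$$
Statement (iii) lets us exclude $\lambda_0=0$ without any assumption on the gradients.

**Definition 3.2 (qualification along mixtures).** Suppose that $F_1,\dots,F_m$ are smooth at $\mu^*$. The constraints are *qualified on* a nonempty convex set $\Sigma\subset\mathcal D$ if no nonzero multiplier with $\lambda_0=0$ satisfies $\sum_{i\ge1}\lambda_i\bar K_i\ge0$ on $\Sigma$.

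**Corollary 3.3 (KKT conditions without nondegeneracy).** *Let $\mu^*$ be a local minimizer of (1.1), and let $F_1,\dots,F_m$ be smooth at $\mu^*$. If the constraints are qualified on $\mathcal D$, then the KKT conditions hold. This is the case in each of the following situations.*

*(i) The $F_i$ are convex for $i\in I$ and are expected values for $i\in E$. Moreover, Slater's condition holds: some feasible $\sigma\in\mathcal D$ satisfies all inequalities strictly, and $0$ is interior to $\{(K_i(\mu))_{i\in E}:\mu\in\mathcal D\}$.*

*(ii) There is one constraint $K_1=F_1$, we have $\beta_0=0$, and $\mu^*$ is not concentrated on the global minimizers of $f_1$. For an equality constraint, $\mu^*$ is not concentrated on the global maximizers of $f_1$ either.*

The exceptional case in (ii) forces $\nabla K_1(\mu^*)=0$. The hypothesis of [12] excludes every measure concentrated on *critical points* of $f_1$, whereas (ii) excludes only measures concentrated on its global minimizers or on its global maximizers.

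**Remark 3.4.** We compare these results with earlier ones.

First, take $R=\emptyset$ and one constraint with nonzero gradient. Then Theorem 3.1 gives [12, Theorem 3.9] and, for a constraint continuous near $\mu^*$, [12, Theorem 3.8], without continuous differentiability. If $R$ contains all indices, (iii) is the classical condition obtained from mixtures. Corollary 3.3 rests on the intermediate case $0\notin R$.

Second, the corollary does not follow from the usual qualifications for the problem lifted to $L^2$. In Example 1.1, let $t_j\downarrow0$ and $V_j\to V$ in $L^2$ with $\mathbb E\,k(t_jV_j)\le0$. Fatou's lemma, applied to $t_j^{-2}k(t_jV_j)+V_j^2\ge0$, gives $2\|V\|^2\le\|V\|^2$. The Bouligand tangent cone is therefore $\{0\}$, while the linearized cone is the whole space. So even the Abadie and Guignard conditions for this cone fail.

Third, limiting normals carry no information in that example. For bounded $V$ and small $t$, choose $s=O(t^2)$ so that the constraint is active at $\mu_t=(1-s)[tV]+s\delta_4$. Then $k'/(2t)$ is a regular normal at $\mu_t$, and $(\mathrm{Id},k'/(2t))_\#\mu_t\to[0,V]$ in $W_2$. Every variation at $\delta_0$ is thus a limit of regular normals. In contrast, Corollary 3.3 shows that a differentiable objective with a local minimum at $\delta_0$ has zero gradient there.

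### 3.2. Moment Constraints without Qualification

In Euclidean space, affine constraints need no qualification; cf. [17, Theorem 28.2]. At absolutely continuous measures, the same is true of expected values, even though their integrands are nonlinear.

**Theorem 3.5 (absolutely continuous minimizers).** *Suppose that all $\beta_i$ vanish and that $F_i(\mu)=\int f_i\,d\mu$ with $\nabla f_i$ Lipschitz for $i\ge1$. Suppose that some feasible measure satisfies strictly those constraints, if any, that contain a transport term. Then the KKT conditions hold at every absolutely continuous local minimizer $\mu^*$.*

In particular, at such a minimizer, multipliers exist for *every* finite system of moment equations and inequalities of this kind. Arbitrary closed support constraints are included, since each closed set is the zero set of a nonnegative smooth function with bounded Hessian. Absolute continuity cannot be omitted, as $\min\{\int x\,d\mu:\int x^2d\mu\le0\}$ shows.

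### 3.3. Nonsmooth Objectives

We recall the subgradients of [13, Definition 2.2]. The geometric tangent cone at $\mu$ is the closure of the set of plans $[Z,P]$ with $[Z]=\mu$ such that $(Z,Z+\varepsilon P)$ is a $W_2$-optimal coupling for all small $\varepsilon>0$. A plan $[Z,P]$ in this cone is a *regular subgradient* of $\Phi$ at $\mu$ if
$$
\Phi([Z'])\ge\Phi(\mu)+\langle P,Z'-Z\rangle-o(\|Z'-Z\|)
$$
for all jointly distributed $(Z,P,Z')$ with $(Z,Z')$ optimal. The set $\partial\Phi(\mu^*)$ consists of the $W_2$-limits of regular subgradients at measures $\mu_j\to\mu^*$ with $\Phi(\mu_j)\to\Phi(\mu^*)$.

**Theorem 3.6 (nonsmooth objectives).** *Suppose that all $\beta_i$ vanish, that $F_1,\dots,F_m$ are smooth at $\mu^*$, and that the constraints are qualified on $\Sigma$. Let $\Phi:\mathcal P_2\to(-\infty,\infty]$ be finite at $\mu^*$ and narrowly lower semicontinuous on a closed ball around $\mu^*$. Assume that*
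$$
\Phi((1-s)\mu+s\sigma)\le\Phi(\mu)+o(\sqrt s),\tag{3.1}
$$
*uniformly for $\mu$ in that ball and $\sigma$ in each polytope contained in $\Sigma$. Let*
$$
\mathcal N=\Big\{\sum_{i\ge1}\lambda_i\xi_i:\lambda\text{ is a multiplier}\Big\}.
$$
*If $\mu^*$ is a local minimizer of $K_0+\Phi$ under the constraints of (1.1), then at least one of the following holds.*

*(i) There is $\zeta\in\mathcal N$ with $[X,-\xi_0-\zeta]\in\partial\Phi(\mu^*)$.*

*(ii) There are $\zeta\in\mathcal N$ with $\|\zeta\|=1$ and regular subgradients $[Z_j,P_j]$ of $\Phi$ such that $\Phi([Z_j])\to\Phi(\mu^*)$, $\|P_j\|\to\infty$, and $(Z_j,P_j/\|P_j\|)\to(X,-\zeta)$ in $L^2$.*

*If $\Phi$ is $W_2$-Lipschitz near $\mu^*$, or if $\mathcal N=\{0\}$, then (i) holds.*

The hypotheses on $\Phi$ hold if it is $W_p$-Lipschitz near $\mu^*$ for some $p\in[1,2)$, because $W_p(\mu,(1-s)\mu+s\sigma)\le s^{1/p}W_p(\mu,\sigma)$. Conclusion (i) then always holds. The hypotheses also hold if $\Phi$ is convex, narrowly lower semicontinuous, and finite on $\Sigma\cup\{\mu^*\}$: such a functional is bounded below on balls, so the error in (3.1) is $O(s)$.

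## 4. Application to Intersections of Wasserstein Balls

Consider the ambiguity set
$$
\mathcal B=\{\mu\in\mathcal P_2:W_2(\mu,\nu_k)^2\le\varepsilon_k^2,\ k=1,\dots,m\},
$$
with arbitrary centers, for instance empirical ones.

**Proposition 4.1 (Slater's condition for Wasserstein balls).**

*(i) Suppose that the open balls have a common point. If $\mu^*$ is a local minimizer of $J$ on $\mathcal B$ and $J$ is differentiable at $\mu^*$, then there are $\lambda_k\ge0$, vanishing for inactive balls, such that*
$$
\nabla J(\mu^*)+2\sum_{k:\lambda_k>0}\lambda_k(\mathrm{Id}-T_k)=0\qquad\mu^*\text{-a.e.}
$$
*For each $\lambda_k>0$, the optimal plan from $\mu^*$ to $\nu_k$ is unique and is induced by the map $T_k$.*

*(ii) Suppose that $m\le d$ and that the open balls have no common point. Then every $\mu^*\in\mathcal B$ minimizes over $\mathcal B$ some objective $J(\mu)=\int e\cdot x\,d\mu$ for which the conclusion of (i) fails.*

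Existence and uniqueness of the optimal map is a hypothesis in the sufficient conditions of [12]. Here it is a consequence of optimality. For barycenters, the analogous fact is known from [1, 4].

**Example 4.2 (opposite gradients).** In $\mathbb R^2$, let $\nu_1$, $\nu_2$, and $\mu^*$ be uniform on $\{\pm(1,2)\}$, $\{\pm(1,-2)\}$, and $\{\pm(1,0)\}$, respectively, and let $\varepsilon_1=\varepsilon_2=2$. Both constraints are active at $\mu^*$. Their gradients at $\pm(1,0)$ are $\mp(0,4)$ and $\pm(0,4)$, so the Fritz John conditions hold with $\lambda_0=0$ for every objective. In the terminology of [19], $\mu^*$ is a Karcher mean of the centers.

The uniform measure on $\{\pm(0,2)\}$ is at distance $1$ from both centers, so Proposition 4.1(i) applies. If $\mu^*$ is a local minimizer of a differentiable $J$, then
$$
\nabla J(\mu^*)(1,0)=-\nabla J(\mu^*)(-1,0)\in\{0\}\times\mathbb R .
$$

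## 5. Sharpness of the Assumptions

Among conditions that depend only on the functionals $\bar K_i$, Definition 3.2 is the weakest possible at measures with infinite support.

**Proposition 5.1 (the qualification cannot be weakened).** *Suppose that $\beta_0=0$, that $F_1,\dots,F_m$ are smooth at $\mu^*$, and that $\mu^*$ has infinite support. If the constraints are not qualified on $\mathcal D$, then there is a problem of the same class, with the same $\bar K_1,\dots,\bar K_m$ and a smooth objective, for which $\mu^*$ is a global minimizer and the KKT conditions fail.*

One family of examples shows that the exponents are sharp.

**Example 5.2 (critical exponents).** For $q\in(1,2]$, let $k:\mathbb R\to[-1,\infty)$ be smooth away from $0$, with $k(x)=|x|^q$ for $|x|\le2$ and $k(x)=-1$ for $|x|\ge3$. The constraint $\int k\,d\mu\le0$ satisfies Slater's condition and has zero gradient at $\delta_0$. Put
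$$
\Theta(\mu)=\Big(\int(|x|-1)_+^2\,d\mu\Big)^{1/2},\qquad J(\mu)=\int x\,d\mu+\Theta(\mu)^{2/q}+2\Theta(\mu)^2 .
$$
Every feasible $\mu$ satisfies
$$
\int_{|x|\le2}|x|^q\,d\mu\le\mu(|x|>2)\le\Theta^2,\qquad\int_{|x|>2}|x|\,d\mu\le2\Theta^2 .
$$
By Hölder's inequality, $J\ge0=J(\delta_0)$ on the feasible set. We draw three conclusions.

First, let $q<2$. Since $\Theta\le W_2(\cdot,\delta_0)$, the objective is differentiable at $\delta_0$ with gradient $1$, and no multiplier exists. The Lipschitz gradients in Corollary 3.3 therefore cannot be replaced by Hölder gradients of any exponent below $1$.

Second, let $q=2$ and $p>2$. Then $\Theta^2\le W_p(\cdot,\delta_0)^p$, so $J(\mu)=\int x\,d\mu+o(W_p(\mu,\delta_0))$. The analogue of Corollary 3.3 is false in every Wasserstein space of order $p>2$.

Third, for $q=2$ the functional $\Phi=J$ is locally $W_2$-Lipschitz and narrowly lower semicontinuous on balls, and it satisfies (3.1) with $O(\sqrt s)$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi'(0)=1$. Testing a regular subgradient $[Z,P]$ with $Z'=Z\pm t\psi'(Z)$ gives $\mathbb E[P\psi'(Z)]=\mathbb E[\psi'(Z)]$. Every $[0,P]\in\partial J(\delta_0)$ thus has $\mathbb EP=1$, while $\mathcal N=\{0\}$. Hence, with $K_0=0$, Theorem 3.6 fails if $o$ is replaced by $O$ in (3.1).

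## 6. Conclusions

For the constraints studied here, the existence of Lagrange multipliers is ensured by their behavior along mixtures, even when the objective is differentiable only along displacements. The reason is that a second-order violation can be repaired by a mass too small to affect the objective at first order. We do not know whether the restriction $m\le d$ in Proposition 4.1(ii) can be removed for measures with infinite support when all differentiable objectives are allowed.

## Appendix A. Technical Preliminaries

We use the following standard facts.

**(A1)** Given a random vector $Z$ and an independent uniform variable $u$, every joint law with first marginal $[Z]$ is the law of $(Z,h(Z,u))$ for some Borel map $h$ [11, Theorem 6.10].

**(A2)** A set of probability measures with bounded second moments is narrowly relatively compact, and on it narrow convergence implies $W_p$-convergence for $p<2$. The set $\Gamma(\mu,\nu)$ is $W_2$-compact. The map $\gamma\mapsto\int x\cdot y\,d\gamma$ is narrowly continuous on sets of plans with bounded second moments and one fixed marginal [3, Lemma 5.2.4 and Proposition 7.1.5].

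**(A3)** If $(Z,Z')$ is $W_2$-optimal, then so is $(Z,(1-\theta)Z+\theta Z')$ for $\theta\in[0,1]$ [3, §7.2].

**(A4)** (Farkas' lemma.) Let $\ell$ and $\ell_i$, $i\in B$, be finitely many linear functionals on a vector space. If $\ell\ge0$ on the cone
$$
\{V:\ell_i(V)\le0\ (i\in B\setminus E),\ \ \ell_i(V)=0\ (i\in B\cap E)\},\tag{A.1}
$$
then $\ell+\sum_{i\in B}\lambda_i\ell_i=0$ for some $\lambda$ with $\lambda_i\ge0$ for $i\notin E$. Passing to the quotient by the common kernel reduces this to the finite-dimensional case.

For the functionals $\ell_i$ of Section 2.3, we call (A.1) the *linearized cone of $B$*.

## Appendix B. Proofs

### B.1. Proof of Proposition 2.3

Write $\tau=s\sigma$ with $\sigma\in\Pi$. Constants may depend on $\mathcal W$ and $\Pi$, and $\|V\|\le C\|V\|_{\mathcal W}$.

*The terms $F_i$.* Enlarge the probability space by an event $O$ of probability $s$ and a random vector $Z$ with law $\sigma$, such that $O$, $Z$, and $(X,V)$ are independent. Put $D=\mathbf 1_O(Z-X)$ and $V'=\mathbf 1_{O^c}V$. Then
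$$
[X+D+V']=\mu[V,\tau],\qquad[X+D]=(1-s)\mu^*+s\sigma,\qquad\|D\|\le C\sqrt s .
$$
In particular, $\mu[V,\tau]\to\mu^*$. With $g=\nabla F_i(\mu^*)(X)$, independence gives
$$
|\langle g,D\rangle|=s|\langle g,Z-X\rangle|\le Cs,\qquad\langle g,V'\rangle=(1-s)\langle g,V\rangle .
$$
Hence, by (2.1),
$$
F_i(\mu[V,\tau])-F_i(\mu^*)=\langle g,V\rangle+o(\|V\|+\sqrt s).\tag{B.1}
$$
If $F_i$ is smooth, integrate its gradient along the segment from $X+D$ to $X+D+V'$. Definition 2.1(i) gives
$$
F_i([X+D+V'])-F_i([X+D])=\langle g,V'\rangle+O\big((\sqrt s+\|V\|)\|V\|\big).
$$
Combining this with Definition 2.1(ii) and Young's inequality, we get for small $(V,\tau)$
$$
\Big|F_i(\mu[V,\tau])-F_i(\mu^*)-\langle g,V\rangle-s\int f_i\,d(\sigma-\mu^*)\Big|\le\frac\varepsilon2s+C_\varepsilon\|V\|^2.\tag{B.2}
$$

*The transport and entropy terms.* The coupling $(X+V,Y_k)$ gives
$$
W_{c_k}([X+V],\nu_k)\le W_{c_k}(\mu^*,\nu_k)+\langle\nabla_xc_k(X,Y_k),V\rangle+C\|V\|^2.\tag{B.3}
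$$
Suppose $\beta_i>0$ and let $\eta=e^{-U_i}dx$. Then $\mu^*$ is absolutely continuous and $\mathcal W$ is finite-dimensional. There is a finite partition $(O_j)$ of the cube such that every $V\in\mathcal W$ has the form $\sum_j\mathbf 1_{O_j}v_j$. The $v_j$ are supported in a fixed compact set, and $\|v_j\|_{C^1}\le C\|V\|_{\mathcal W}$. For small $V$, each $\mathrm{Id}+v_j$ is a diffeomorphism, and a change of variables gives
$$
\mathrm{KL}((\mathrm{Id}+v_j)_\#\mu^*|\eta)-\mathrm{KL}(\mu^*|\eta)=\int\big[U_i(x+v_j)-U_i(x)-\log\det(\mathrm{Id}+\nabla v_j)\big]d\mu^* .
$$
The right-hand side equals $\int(\nabla U_i\cdot v_j-\operatorname{div}v_j)\,d\mu^*+O(\|V\|_{\mathcal W}^2)$. Moreover, $[X+V]=\sum_j|O_j|(\mathrm{Id}+v_j)_\#\mu^*$, where $|O_j|$ is Lebesgue measure.

The functional $G_i=K_i-F_i$ is convex and bounded on $\Pi$. The preceding estimates and convexity yield
$$
G_i(\mu[V,\tau])-G_i(\mu^*)\le(1-s)\big(\ell_i(V)-\langle g,V\rangle\big)+C\|V\|_{\mathcal W}^2+s\big(G_i(\sigma)-G_i(\mu^*)\big).
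$$
Dropping the factor $1-s$ costs $O(s\|V\|_{\mathcal W})$. Adding (B.1) or (B.2) proves (2.2) or (2.3). For $i\in E$ we have $G_i=0$, and the estimates are two-sided. ∎

### B.2. Auxiliary Lemmas

**Lemma B.1 (an alternative).** *Let $B\subset A$, and let $p_i$, $i\in B$, be real sublinear functions on a convex cone $\mathcal C\ni0$, additive for $i\in E$. Then at least one of the following holds.*

*(a) Some nonzero multiplier supported in $B$ satisfies $\sum_i\lambda_ip_i\ge0$ on $\mathcal C$.*

*(b) There are $z_j^\pm\in\mathcal C$ such that, for every $b\in\mathbb R^B$, the point $z(b)=\sum_{j\in B}(b_j^+z_j^++b_j^-z_j^-)$ satisfies $p_i(z(b))\le b_i$ for all $i\in B$, with equality if $i\in E$.*

*Proof.* Consider the set of $b\in\mathbb R^B$ for which some $z\in\mathcal C$ satisfies $p_i(z)\le b_i$, with equality on $E$. It is a convex cone. If it is all of $\mathbb R^B$, choose $z_j^\pm$ corresponding to $\pm e_j$; sublinearity gives (b). Otherwise it lies in a half-space $\{\lambda\cdot b\ge0\}$ with $\lambda\ne0$. It contains $e_i$ for $i\notin E$ and all vectors $(p_i(z))_i$, which gives (a). ∎

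**Lemma B.2 (correction by a small mass).** *Let $B\subset A$ consist of indices with smooth $F_i$. Suppose that Lemma B.1(b) holds for $(a_i)_{i\in B}$ on $\operatorname{cone}\Sigma$, where $\Sigma\subset\mathcal D$ is convex, and denote the resulting map by $\tau(b)$. For every velocity space $\mathcal W$ there are $M,r_0>0$ with the following property. If $r\le r_0$, $|b|_\infty\le r$, and $V\in\mathcal W$ lies in the linearized cone of $B$ with $M\|V\|_{\mathcal W}^2\le r$, then*
$$
K_i(\mu[V,\tau(b)])-K_i(\mu^*)-b_i\le r/2\qquad(i\in B).
$$
*For $i\in B\cap E$, the bound holds in absolute value.*

*Proof.* The measures $\tau(b)$ lie in the cone over a fixed polytope, and $|\tau(b)|\le\kappa|b|_\infty$ for some $\kappa>0$. Apply (2.3) with $\varepsilon=1/(4\kappa)$, and take $M=\max\{1,4C_\varepsilon\}$. ∎

**Lemma B.3 (solving the equations).** *Let $E\subset B\subset A$ and $r_i>0$ for $i\in B$. Let $b\mapsto\mu_b$ be continuous on $\prod_{i\in B}[-r_i,r_i]$, with values in a neighborhood of $\mu^*$ where the equality constraints are continuous. Suppose that*
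$$
K_i(\mu_b)-K_i(\mu^*)-b_i\le r_i/2\qquad(i\in B),
$$
*in absolute value for $i\in E$. Then some $\mu_b$ satisfies $K_i(\mu_b)=0$ for $i\in E$ and $K_i(\mu_b)<K_i(\mu^*)$ for $i\in B\setminus E$.*

*Proof.* Fix $b_i=-r_i$ for $i\notin E$, which ensures the strict inequalities. The continuous map $(b_i)_{i\in E}\mapsto(b_i-K_i(\mu_b))_{i\in E}$ sends the remaining box into itself. By Brouwer's theorem it has a fixed point. ∎

For the quadratic cost, the next lemma is contained in [2].

**Lemma B.4 (differentiability of a transport term).** *Let $c=c_k$ and $\nu=\nu_k$. Suppose that $g\in L^2(\mu^*;\mathbb R^d)$ satisfies $\nabla_xc(x,y)=g(x)$ a.e. under every optimal plan from $\mu^*$ to $\nu$. Then $W_c(\cdot,\nu)$ is differentiable at $\mu^*$ with gradient $g$.*

*Proof.* Let $[X_j]=\mu^*$ and $\|Z_j-X_j\|\to0$. The upper bound in (2.1) follows as in (B.3). For the lower bound, use (A1) to choose $Y'_j$ with law $\nu$ such that $(Z_j,Y'_j)$ is optimal for $c$. Then
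$$
W_c([Z_j],\nu)\ge\mathbb E\,c(X_j,Y'_j)+\langle\nabla_xc(X_j,Y'_j),Z_j-X_j\rangle-C\|Z_j-X_j\|^2.\tag{B.4}
$$
The gradients here are bounded in $L^2$. Together with the upper bound, this shows that $\mathbb E\,c(X_j,Y'_j)\to W_c(\mu^*,\nu)$. Hence every limit point of $[X_j,Y'_j]$ in the compact set $\Gamma(\mu^*,\nu)$ is optimal.

The map $\gamma\mapsto\|\nabla_xc-g\|_{L^2(\gamma)}$ is continuous on $\Gamma(\mu^*,\nu)$, as one sees by approximating $g$ in $L^2(\mu^*)$ by bounded continuous functions. It vanishes on optimal plans. Therefore $\|\nabla_xc(X_j,Y'_j)-g(X_j)\|\to0$. Since $\mathbb E\,c(X_j,Y'_j)\ge W_c(\mu^*,\nu)$, inequality (B.4) gives the lower bound in (2.1). ∎

**Lemma B.5 (regularity from stationarity).** *If a multiplier satisfies $\sum_i\lambda_i\ell_i=0$ on $\mathcal V$, then it satisfies (i) and (ii) of Theorem 3.1.*

*Proof.* Let $\zeta=\sum_i\lambda_i\xi_i$, and test with $(\mathbf 1_O(u)-|O|)v(x)$. The entropy terms vanish for such velocities. Thus $\zeta-\mathbb E[\zeta|X]$ is orthogonal to $\mathcal V$, and is zero. With $Q_k=\nabla_xc_k(X,Y_k)$, conditional independence gives
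$$
0=\|\zeta-\mathbb E[\zeta|X]\|^2=\sum_k\theta_k^2\,\|Q_k-\mathbb E[Q_k|X]\|^2 .
$$
If $\theta_k>0$, then $Q_k$ is a function of $X$. By the choice of $\gamma_k$, the vector $\nabla_xc_k(x,y)$ is then a function of $x$ under every optimal plan. The function is the same for all optimal plans, since the average of two of them is optimal. Lemma B.4 gives the first part of (i).

Testing with $v(x)$ now gives
$$
\int\Big(\zeta+\sum_i\lambda_i\beta_i\nabla U_i\Big)\cdot v\,d\mu^*=\beta\int\operatorname{div}v\,d\mu^* .
$$
If $\beta=0$, all the nonnegative numbers $\lambda_i\beta_i$ vanish, and $\zeta=0$. If $\beta>0$, then $\mu^*=\rho\,dx$, and the identity says that $\beta\nabla\rho=-(\zeta+\sum_i\lambda_i\beta_i\nabla U_i)\rho$ in distributions. The right-hand side is locally integrable. This proves the rest of (i), and (ii). ∎

### B.3. Proofs of the Statements of Section 3

**Proof of Theorem 3.1.** By Lemma B.5, it suffices to find a nonzero multiplier that satisfies (iii) and $\sum_i\lambda_i\ell_i=0$ on $\mathcal V$. Put $B=A\cap R$ and $N=A\setminus R$.

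*Step 1: mixtures.* Apply Lemma B.1 to $(a_i)_{i\in B}$ on $\operatorname{cone}\mathcal D$. In case (a), $\mu^*$ minimizes $\sum_{i\in B}\lambda_i\bar K_i$ over $\mathcal D$, which is (iii). The functionals $\bar K_i$ satisfy Assumption 2.2 with the same $\ell_i$. For $V\in\mathcal V$ and small $t>0$, estimate (2.2) shows that $[X+tV]\in\mathcal D$ and that
$$
0\le t\sum_i\lambda_i\ell_i(V)+o(t).
$$
Using $\pm V$ gives $\sum_i\lambda_i\ell_i=0$, and the proof is complete in this case. We may therefore assume case (b), with a map $\tau(b_B)$.

*Step 2: displacements.* Apply Lemma B.1 to $(\ell_i)_{i\in N}$ on the linearized cone of $B$ in $\mathcal V$. In case (a), Farkas' lemma extends the nonzero vector $(\lambda_i)_{i\in N}$ to a multiplier with $\sum_i\lambda_i\ell_i=0$. Statement (iii) is then vacuous, and the proof is again complete. We may therefore assume case (b), with a map $V(b_N)$ taking values in a finite-dimensional space $\mathcal W\subset\mathcal V$. Choose $\kappa\ge1$ with $\|V(b_N)\|_{\mathcal W}\le\kappa|b_N|_\infty$.

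*Step 3: a better feasible point.* Take $M$ from Lemma B.2. For small $t>0$, set
$$
r_i=t\quad(i\in N),\qquad r_i=M\kappa^2t^2\quad(i\in B),\qquad\mu_b=\mu[V(b_N),\tau(b_B)],
$$
for $b\in\prod_{i\in A}[-r_i,r_i]$. The map $b\mapsto\mu_b$ is continuous. Uniformly in $b$,
$$
\|V(b_N)\|_{\mathcal W}+|\tau(b_B)|^{1/2}=O(t),
$$
so $\mu_b\to\mu^*$ uniformly as $t\to0$.

For $i\in B$, the estimates required in Lemma B.3 follow from Lemma B.2. For $i\in N$, they follow from (2.2), whose error is $o(t)$. Lemma B.3, applied to the index set $A$, gives a measure $\mu_b$ that satisfies all active constraints and has $K_0(\mu_b)<K_0(\mu^*)$. By (2.2), the inactive constraints also hold for small $t$. This contradicts local minimality. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.1 with $R=\{1,\dots,m\}$. If $\lambda_0=0$, then (iii) and complementary slackness give $\sum_i\lambda_i\bar K_i\ge0$ on $\mathcal D$, which the qualification excludes. We can thus normalize $\lambda_0=1$.

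It remains to verify the qualification. Let $\lambda_0=0$ and $\sum_i\lambda_i\bar K_i\ge0$ on $\mathcal D$.

In case (i), convexity gives $\bar K_i\le K_i$ for $i\in I$, and $\bar K_i=K_i$ for $i\in E$. Evaluating at $\sigma$ yields $\lambda_i=0$ on $I$. The interior condition then yields $\lambda_i=0$ on $E$.

In case (ii), evaluating at Dirac masses gives $\lambda_1f_1(z)\ge\lambda_1\int f_1\,d\mu^*$ for all $z$. If $\lambda_1\ne0$, then $\mu^*$ is concentrated on the global minimizers of $\lambda_1f_1$, which was excluded. ∎

**Proof of Theorem 3.5.** Let $\Xi=\operatorname{span}\{\xi_0,\dots,\xi_m\}\subset H$, and let $V\in\Xi$ belong to the linearized cone of $A\setminus\{0\}$. By Farkas' lemma in $\Xi$ and Lemma B.5, it suffices to show that $\langle\xi_0,V\rangle\ge0$.

*Step 1: moving inside the support.* We construct, for small $t>0$, elements $V_t\in H$ such that
$$
X+tV_t\in\operatorname{supp}\mu^*\ \text{a.s.},\qquad\|V_t\|\le C,\qquad\langle\xi_i,V_t\rangle=\langle\xi_i,V\rangle\quad(0\le i\le m).\tag{B.5}
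$$
Choose a simplex in $\Xi$, with vertices $V^j$, that contains $V$ in its interior. Let $\pi$ be a Borel nearest-point map onto $\operatorname{supp}\mu^*$, and put $V_t^j=(\pi(X+tV^j)-X)/t$. Then
$$
|V_t^j-V^j|=t^{-1}\operatorname{dist}(X+tV^j,\operatorname{supp}\mu^*)\le|V^j| .
$$
The middle expression tends to zero whenever $X$ is a Lebesgue density point of the support. By absolute continuity this holds a.s., so $V^j_t\to V^j$ in $H$.

For small $t$, the orthogonal projections of the $V_t^j$ onto $\Xi$ therefore still have $V$ as a convex combination, say with weights $p_j(t)$. Partition $[0,1]$ into intervals of lengths $p_j(t)$, and set $V_t=V_t^j$ when $u_0$ lies in the $j$th interval. Neither $\xi_i$ nor $V^j_t$ depends on $u_0$, so (B.5) follows.

*Step 2: the residual.* Let $S\subset\{1,\dots,m\}$ index the constraints without transport terms, and put $\mu_t=[X+tV_t]$. By Taylor's formula and (B.3), for small $t$,
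$$
K_i(\mu_t)=K_i(\mu^*)+t\langle\xi_i,V\rangle+e_i(t)\quad(i\in S),\qquad K_i(\mu_t)\le Ct^2\quad(i\in I\setminus S),
$$
where $|e(t)|\le Ct^2$.

Let $\bar\mu$ be the average of $\mu^*$ and the feasible measure in the statement. It is feasible, and $K_i(\bar\mu)<0$ for $i\in I\setminus S$. With $f=(f_i)_{i\in S}$, consider the subspace
$$
L=\Big\{\int hf\,d\bar\mu:\ h\text{ bounded and Borel},\ \int h\,d\bar\mu=0\Big\}\subset\mathbb R^S .
$$
If $w\perp L$, then $w\cdot f$ is constant $\bar\mu$-a.e., and hence on $\operatorname{supp}\bar\mu$. Both $\mu_t$ and $\mu^*$ are concentrated on this set, so $\int f\,d(\mu_t-\mu^*)\in L$. Dividing by $t$ and letting $t\to0$ shows that $(\langle\xi_i,V\rangle)_{i\in S}\in L$. Consequently, $e(t)\in L$.

*Step 3: reweighting.* Choose a linear map $e\mapsto h_e$ from $L$ to bounded functions, with $\int h_e\,d\bar\mu=0$ and $\int h_ef\,d\bar\mu=e$. For $e$ in a small cube $Q\subset L$ centered at zero, the measures $\sigma_e=(1-h_e)\bar\mu$ are probability measures. For $i\in I\setminus S$, the function $e\mapsto K_i(\sigma_e)$ is finite and convex, hence continuous at zero. Shrinking $Q$, we obtain $K_i(\sigma_e)\le-\delta<0$ for these $i$. The measures $\sigma_e$, $e\in Q$, form a polytope.

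Fix $M\ge C/\delta$ so large that $e(t)/(Mt^2)\in Q$ for all small $t$, and set
$$
\hat\mu_t=\frac{\mu_t+Mt^2\,\sigma_{e(t)/(Mt^2)}}{1+Mt^2}.
$$
For $i\in S$,
$$
(1+Mt^2)K_i(\hat\mu_t)=K_i(\mu^*)+t\langle\xi_i,V\rangle+Mt^2K_i(\bar\mu).
$$
This vanishes for $i\in E$, and is nonpositive for $i\in I$ when $t$ is small. For $i\in I\setminus S$, convexity gives $(1+Mt^2)K_i(\hat\mu_t)\le(C-M\delta)t^2\le0$. Thus $\hat\mu_t$ is feasible.

Finally, $\hat\mu_t=\mu[tV_t,\tau_t]$ with $|\tau_t|\le Mt^2$. Local minimality and (2.2) with $\mathcal W=H$ give
$$
0\le K_0(\hat\mu_t)-K_0(\mu^*)\le t\langle\xi_0,V\rangle+o(t).\qquad∎
$$

**Proof of Theorem 3.6.** Let $B=A\setminus\{0\}$, let $\mathcal C\subset H$ be its linearized cone, and put
$$
\varphi(V)=\Phi([X+V])-\Phi(\mu^*)+\langle\xi_0,V\rangle .
$$

*Step 1: linearizing the constraints.* The qualification excludes Lemma B.1(a) for $(a_i)_{i\in B}$ on $\operatorname{cone}\Sigma$. For small nonzero $V\in\mathcal C$, apply Lemmas B.2 and B.3 with $\mathcal W=H$ and $r=r_i=M\|V\|^2$. We obtain $\tau$, in the cone over a fixed polytope in $\Sigma$, such that $|\tau|=O(\|V\|^2)$ and $\mu[V,\tau]$ satisfies the active constraints. The inactive ones hold by (2.2). Local minimality, (2.2) for $K_0$, and (3.1) give
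$$
\varphi(V)\ge-o(\|V\|)\qquad(V\in\mathcal C,\ V\to0).\tag{B.6}
$$

*Step 2: penalization.* Fix a small $\delta>0$ and write $\xi=(\xi_0,\dots,\xi_m)$. Let $\mathcal G$ be the set of laws $[X,\xi,V]$ with $\|V\|\le\delta$, where $V$ may be defined on any extension of $\Omega$. By (A1), each such law is realized by some $V\in H$, using the coordinate $u_0$. By (A2), $\mathcal G$ is convex and narrowly compact, the functions $\langle\xi_i,V\rangle$ are continuous on it, and $\varphi(V)$ and $\|V\|^2$ are lower semicontinuous. In particular, $\varphi$ is bounded below on $\mathcal G$. Put
$$
h(V)=\frac12\sum_{i\in B\setminus E}\big(\langle\xi_i,V\rangle^+\big)^2+\frac12\sum_{i\in E}\langle\xi_i,V\rangle^2 .
$$
For $j,l\in\mathbb N$, let $V_{j,l}\in H$ minimize
$$
\varphi(V)+\frac j2\|V\|^2+l\,h(V)\tag{B.7}
$$
over $\mathcal G$. The minimum is at most zero. Hence $\|V_{j,l}\|^2\le C/j$ and $h(V_{j,l})\le C/l$.

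For fixed $j$, pass to a subsequence $l\to\infty$ along which the laws converge to $[X,\xi,\bar V_j]$ and the norms $\|V_{j,l}\|$ converge to a number $d_j$. Then $\bar V_j\in\mathcal C$ and $\|\bar V_j\|\le d_j\le\sqrt{C/j}$. By lower semicontinuity and (B.6), there are $\varepsilon_j\to0$ such that, for large $j$,
$$
\frac j2d_j^2\le-\varphi(\bar V_j)\le\varepsilon_jd_j .
$$
So $jd_j\to0$, and we can choose $l(j)$ such that $V_j=V_{j,l(j)}$ satisfies $j\|V_j\|\to0$. Put $Z_j=X+V_j$. Since $\varphi(V_j)\le0$, lower semicontinuity gives $\Phi([Z_j])\to\Phi(\mu^*)$.

*Step 3: regular subgradients.* For large $j$ we have $\|V_j\|<\delta$. Set
$$
\zeta_j=l(j)\nabla h(V_j)\in\mathcal N,\qquad P_j=-\xi_0-\zeta_j-jV_j .
$$
Since $\nabla h$ is Lipschitz, minimality in (B.7) implies
$$
\Phi([Z'])\ge\Phi([Z_j])+\langle P_j,Z'-Z_j\rangle-C_j\|Z'-Z_j\|^2\tag{B.8}
$$
for all $Z'$ close to $Z_j$, on any extension of $\Omega$.

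To see that $[Z_j,P_j]$ is tangent, let $Z'$ be any random vector on such an extension with $[Z']=[Z_j]$. For small $\theta>0$, the law
$$
(1-\theta)[X,\xi,V_j]+\theta[X,\xi,Z'-X]
$$
belongs to $\mathcal G$ and gives the same value of $\Phi$. Differentiating (B.7) at $\theta=0$ yields
$$
\langle\xi_0+\zeta_j,Z'-X\rangle+\frac j2\|Z'-X\|^2\ge\langle\xi_0+\zeta_j,V_j\rangle+\frac j2\|V_j\|^2 .
$$
With $\hat Z_j=X-(\xi_0+\zeta_j)/j=Z_j+P_j/j$, this says that $\|Z'-\hat Z_j\|\ge\|Z_j-\hat Z_j\|$. By (A1), every coupling of $[Z_j]$ and $[\hat Z_j]$ is realized by such a pair $(Z',\hat Z_j)$. Thus $(Z_j,Z_j+P_j/j)$ is optimal. By (A3) and (B.8), $[Z_j,P_j]$ is a regular subgradient.

*Step 4: the limit.* The cone $\mathcal N$ is finitely generated, hence finite-dimensional and closed. If a subsequence of $(\zeta_j)$ is bounded, then along a further subsequence $(Z_j,P_j)\to(X,-\xi_0-\zeta)$ in $L^2$ with $\zeta\in\mathcal N$. This is (i). Otherwise $\|\zeta_j\|\to\infty$, and a convergent subsequence of $\zeta_j/\|\zeta_j\|$ gives (ii).

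If $\Phi$ is $W_2$-Lipschitz near $\mu^*$, then (B.8) with $Z'=Z_j+tP_j$ and $t\downarrow0$ bounds $\|P_j\|$ by the Lipschitz constant. In that case, and also if $\mathcal N=\{0\}$, the sequence $(\zeta_j)$ is bounded. ∎

### B.4. Proofs of the Statements of Sections 4 and 5

**Proof of Proposition 4.1.** Put $K_k=W_2(\cdot,\nu_k)^2-\varepsilon_k^2$.

(i) Apply Corollary 3.3(i). If $\lambda_k>0$, then $2(x-y)=g_k(x)$ a.e. under every optimal plan. The only optimal plan is therefore the one induced by $T_k=\mathrm{Id}-g_k/2$.

(ii) The open convex set $\{b\in\mathbb R^m:\text{there is }\sigma\text{ with }K_k(\sigma)<b_k\text{ for all }k\}$ does not contain zero. By separation, there are weights $w_k\ge0$ with $\sum_kw_k=1$ and $\sum_kw_kK_k\ge0$ on $\mathcal P_2$. Every $\mu\in\mathcal B$ thus minimizes $\sum_kw_kK_k$. Comparing $\mu$ with its translates gives
$$
\int x\,d\mu=\sum_kw_k\int y\,d\nu_k .
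$$
So each objective $\int e\cdot x\,d\mu$ is constant on $\mathcal B$.

Fix $\mu^*\in\mathcal B$, and apply Theorem 3.1 to the unconstrained minimization of $\sum_kw_kK_k$. The $K_k$ with $w_k>0$ are differentiable at $\mu^*$, and $\sum_kw_k\nabla K_k(\mu^*)=0$. The constraint gradients that exist at $\mu^*$ therefore span a space of dimension at most $m-1<d$. Some constant vector field $e$ lies outside this space, and the conclusion of (i) fails for the corresponding objective. ∎

**Proof of Proposition 5.1.** Let $\lambda$ be a nonzero multiplier with $\lambda_0=0$ and $\sum_i\lambda_i\bar K_i\ge0$ on $\mathcal D$. Put
$$
\Psi(\mu)=\iint e^{-|x-y|^2}\,d(\mu-\mu^*)(x)\,d(\mu-\mu^*)(y).
$$
This functional is smooth, and its value, gradient, and first variation vanish at $\mu^*$. The Fourier transform of the Gaussian is positive, so $\Psi(\mu)>0$ for $\mu\ne\mu^*$.

Replace each constraint functional $K_i$ by $\bar K_i+\lambda_i\Psi$. This leaves the functionals $\bar K_i$ unchanged. A measure $\mu$ that is feasible for the new constraints belongs to $\mathcal D$ and satisfies
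$$
0\ge\sum_i\lambda_i\bar K_i(\mu)+|\lambda|^2\Psi(\mu)\ge|\lambda|^2\Psi(\mu).
$$
The feasible set is therefore $\{\mu^*\}$, and $\mu^*$ minimizes $\int\psi\,d\mu$ for every $\psi\in C_c^\infty(\mathbb R^d)$. The KKT conditions would confine $\nabla\psi$ to a fixed finite-dimensional space of vector fields modulo $\mu^*$-null sets. Since $\operatorname{supp}\mu^*$ is infinite, the fields $\nabla\psi$ span an infinite-dimensional subspace of $L^2(\mu^*;\mathbb R^d)$. The KKT conditions therefore fail for some $\psi$. ∎
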